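\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ave}{ave}
\newcommand{\se}{\widehat{\mathrm{se}}}

\begin{document}

\title{\sc\Large Uniform Inference and Lag Selection\\ in Finite-Variance ARCH Models\\ with Many Parameters on or near the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study inference in a stationary zero-mean ARCH($p$) model when $p$ is large and an unknown number of loadings are at, or close to, zero. We assume that the loadings sum to at most some $\rho<1$, that the intercept is bounded away from zero and infinity, and that the i.i.d.\ innovations have a non-degenerate square and a moment of order above four. With $n$ observations, $n/p$ must grow faster than every power of $\log n$, which allows $p=n^{0.99}$. We construct an estimator of each loading whose standard error is of order at most $n^{-1/2}$, and whose $t$-ratio is asymptotically standard Gaussian uniformly over the lags and over the whole parameter space. The result needs no sparsity, no lower bound on the non-zero loadings, and no moment condition on the returns beyond finite variance. If a moment of the returns of order above four is bounded, the estimator attains the quasi-likelihood variance of the unrestricted model. With probability tending to one, thresholding the $t$-ratios selects no irrelevant lag and every loading above a multiple of $\sqrt{\log n/n}$. The proofs rest on a new structural fact: lagged squared returns span an Orlicz sequence space, with constants that do not depend on $p$.
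\end{abstract}

\section{Introduction}

This paper is about inference on the non-negative loadings of an autoregressive conditional heteroskedastic (ARCH) model with many lags. When some loadings are zero, the quasi-maximum likelihood estimator (QMLE) has a non-Gaussian limit that depends on which ones they are; see Andrews (1999) and Francq and Zako\"{\i}an (2007). Nielsen and Rahbek (2023) show that penalization restores a Gaussian limit for the non-zero loadings. They use it to select 16 out of 130 lags for a stock index, including a few isolated long lags.

Their application raises a question that their theory leaves open: how precisely is a given loading known in such a model? The theory holds the number of lags fixed. It is applied to ARCH under a finite sixth moment, which is doubtful for daily returns. It is also pointwise in the parameter, and the oracle property is known to break down for small non-zero coefficients (Leeb and P\"otscher, 2008). In a long ARCH model small coefficients cannot be set aside, since the loadings must sum to less than one.

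We show that standard Gaussian inference is possible without these three restrictions. Let the loadings sum to at most $\rho<1$, let the innovations have a moment above four, and let $n/p$ grow faster than every power of $\log n$. We give an estimator with standard errors $O_p(n^{-1/2})$ whose $t$-ratios are asymptotically $N(0,1)$, uniformly over all such loadings. All $p$ loadings may be non-zero, any number may drift towards the boundary, and the information matrix may be infinite. When a moment of the returns above four is bounded, the variance is the usual quasi-likelihood variance of the unrestricted model. Simultaneous confidence bounds and a lag selection rule follow.

For fixed $p$, Ketz (2018) obtains uniform inference near the boundary from a quasi-unconstrained estimator, and Cavaliere, Nielsen, Pedersen and Rahbek (2022) develop a bootstrap for boundary problems. Also for fixed $p$, Bose and Mukherjee (2003) estimate ARCH models by weighted linear equations, and Jiang, Li and Zhu (2020) handle heavy tails at the boundary by self-weighting. Fry (2026) extends the approach of Ketz to high-dimensional nuisance parameters, given a sufficiently accurate initial estimator. Penalized estimation of ARCH models of growing dimension, as in Ziel (2016) and Poignard (2018), relies on sparsity. So does debiased inference for time series, as in Deshpande, Javanmard and Mehrabi (2023). The classical theory of long autoregressions (Berk, 1974) avoids sparsity, but uses $p^3/n\to0$ and fourth moments of the series, which here would be eighth moments of the returns. We know of no earlier $\sqrt n$ inference for non-sparse ARCH models of growing order with infinite fourth moment.

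Our estimator uses a predictable instrument that is made almost exactly orthogonal, in the sample, to the other regressors. Building such instruments sequentially is the idea of Deshpande, Mackey, Syrgkanis and Taddy (2018), who work in the Euclidean norm. That norm is unsuitable for many heavy-tailed regressors. Our main new step is to identify the appropriate norm, and it is here that the non-negativity of the loadings is used. The norm can be estimated, and the instrument is then found by dual averaging (Nesterov, 2009).

Section 2 gives the model and the estimator, and Section 3 the results. The proofs are in Appendix A.

\section{Setting}

We observe $x_{1-p},\dots,x_n$ from the model
\begin{equation}
x_t=\sigma_tz_t,\qquad \sigma_t^2=\omega+\sum\nolimits_{j=1}^p\beta_jx_{t-j}^2,
\label{model}
\end{equation}
with $\{z_t\}$ i.i.d. Write $X_t=x_t^2$, $h_t=\sigma_t^2$, $\xi_t=z_t^2$ and $\mathcal F_t=\sigma(z_s:s\le t)$. With $v_t=(1,X_{t-1},\dots,X_{t-p})'$ and $\theta=(\omega,\beta')'$ we have $h_t=\theta'v_t$. Coordinates are numbered $0,\dots,p$, and $e_k$ is the $k$th unit vector. For fixed $0<\omega_L\le\omega_U<\infty$ and $0<\rho<1$, the parameter space is
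\[
\Theta_p=\Big\{\theta:\ \omega_L\le\omega\le\omega_U,\ \ \beta_j\ge0,\ \ \sum\nolimits_{j=1}^p\beta_j\le\rho\Big\}.
\]
For $\theta\in\Theta_p$, (\ref{model}) has a unique strictly stationary non-anticipative solution with finite variance, and $\mu=EX_t=\omega/(1-\sum_j\beta_j)$; see Giraitis, Kokoszka and Leipus (2000).

Our benchmark is the asymptotic variance of the QMLE for fixed $p$ and interior $\theta$,
\begin{equation}
\nu J^{-1},\qquad \nu=\mathrm{Var}(\xi_t),\qquad J=E(v_tv_t'/h_t^2).
\label{bench}
\end{equation}

\begin{example}
Let $z_t$ be Gaussian and let $\beta_2\in[3^{-1/2},\rho]$ be the only non-zero loading. Then $Ex_t^4=\infty$, and $X_{t-1}$ is independent of $h_t$, so $J_{11}=\infty$. The usual expansion of the quasi-likelihood is therefore unavailable on parts of $\Theta_p$, even when $p=2$.
\end{example}

Fix a lag $k$. Given predictable sequences $\hat h_t>0$ and $w_{kt}$, define
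\begin{equation}
\hat\beta_k=\sum_{t=1}^nw_{kt}\frac{X_t}{\hat h_t},\qquad
\se_k^2=\hat\nu\sum_{t=1}^nw_{kt}^2,\qquad
\hat\nu=\frac1n\sum_{t=1}^n\Big(\frac{X_t}{\hat h_t}-1\Big)^2.
\label{est}
\end{equation}
With $q_t=h_t/\hat h_t$, the model gives the identity
\begin{equation}
\hat\beta_k-\beta_k=\sum_{t=1}^nw_{kt}q_t(\xi_t-1)-R'\theta,\qquad
R=e_k-\sum_{t=1}^nw_{kt}v_t/\hat h_t.
\label{ident}
\end{equation}
The first term is a martingale wherever $\theta$ lies. The task is to make the imbalance $R$ very small while keeping $w_{kt}$ predictable and $\sum_tw_{kt}^2$ of order $1/n$.

We do this in three steps, none of which uses $\rho$, $\omega_L$ or $\omega_U$. Put $L=\lceil\log n\rceil$ and $m=\lceil\sqrt{np}\,\rceil$, and let $\ave_I$ denote the average over dates $t\in I$.

\medskip\noindent\emph{Step 1: volatility weights.} Starting from $A_0=I_{p+1}$ and $\tilde\theta_0=0$, set
\begin{gather*}
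\hat h_t=\max\big\{\tilde\theta_{t-1}'v_t,\ L^{-1},\ L(v_t'A_{t-1}^{-1}v_t)^{1/2}\big\},\\
A_t=A_{t-1}+v_tv_t'/\hat h_t^2,\qquad
\tilde\theta_t=A_t^{-1}\sum\nolimits_{s=1}^tv_sX_s/\hat h_s^2.
\end{gather*}
This is recursive weighted ridge regression. The third term in $\hat h_t$ caps the leverage of an observation, a device also used by Zhou and Gu (2022).

\medskip\noindent\emph{Step 2: a norm.} Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise. From the dates $I_0=\{1,\dots,m\}$ compute $\hat\mu=\ave_{I_0}X_t$ and $\hat\Phi(s)=\ave_{I_0}H(sX_t)$. For $b\in\mathbb R^{p+1}$ define
\begin{equation}
|b|_{\hat\Phi}=\inf\Big\{\lambda>0:\sum_{j\ge1}\hat\Phi(b_j/\lambda)\le1\Big\},\qquad
\hat N(b)=\max\Big\{\Big|b_0+\hat\mu\sum_{j\ge1}b_j\Big|,\ |b|_{\hat\Phi}\Big\}.
\label{norm}
\end{equation}
The dual norm is $\hat N_*(a)=\max\{a'b:\hat N(b)\le1\}$. (If $\hat\mu=0$, an event of vanishing probability, define the estimator arbitrarily.) We also use the convex penalty
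\[
\Psi(b)=\Big(b_0+\hat\mu\sum_{j\ge1}b_j\Big)^2+\sum_{j\ge1}\ave_{I_0}\varphi(b_jX_t),\qquad
\varphi(y)=\int_0^y\operatorname{arsinh}(s)\,ds.
\]
The function $\varphi$ is the hyperbolic entropy of Ghai, Hazan and Singer (2020).

\medskip\noindent\emph{Step 3: the instrument.} Cut the sample into $K=\lfloor n/m\rfloor$ consecutive blocks of length $m$, the first being $I_0$. Group the others, in order, into stages $i=0,\dots,L$. Each stage $i\ge1$ has $K_i=\lfloor K/L^2\rfloor$ blocks, and stage $0$ has the remaining $K_0=K-1-LK_1$. The first $pL^2$ dates of each block are skipped and the others are called active. Let $T_i$ be the set of active dates in stage $i$, and $n_i=|T_i|$.

Stage $i$ starts from an imbalance $R_i$ and has the target $a=R_i/\lambda_i$. Here $R_0=e_k$, $\lambda_0=1$, and $\lambda_i=\hat N_*(R_i)$ for $i\ge1$, with $a=0$ if $R_i=0$. Let $I_1,\dots,I_{K_i}$ be the active parts of its blocks, and let $[y]=\max\{-L,\min\{y,L\}\}$. For $l=1,\dots,K_i$ compute
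\begin{gather}
b_l=\arg\max_{\hat N(b)\le L}\Big\{K_i^{-1/2}\,b'(G_1+\dots+G_{l-1})-\Psi(b)\Big\},\label{da}\\
g_t=[b_l'v_t/\hat h_t]\quad(t\in I_l),\qquad G_l=a-\ave_{I_l}\big(g_tv_t/\hat h_t\big).\notag
\end{gather}
Set $w_{kt}=\lambda_ig_t/n_i$ for $t\in T_i$, and pass on the imbalance
\begin{equation}
R_{i+1}=R_i-\sum_{t\in T_i}w_{kt}v_t/\hat h_t=\lambda_i\bar G,\qquad \bar G=K_i^{-1}\sum_{l=1}^{K_i}G_l.
\label{next}
\end{equation}
At all other dates $w_{kt}=0$. The weights are predictable, and $R=R_{L+1}$ in (\ref{ident}).

\medskip
Stage $0$ uses almost the whole sample and determines the variance. The $L$ short stages remove the bias by iterative refinement. Every optimization in the construction is a convex program in $p+1$ variables.

\section{Theoretical Results}

We make the following assumptions on the parameter, the innovations and the number of lags.

\begin{assumption}[Parameter]
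$\theta\in\Theta_p$, and $\{x_t\}$ is the stationary solution of (\ref{model}).
\end{assumption}

\begin{assumption}[Innovations]
The $z_t$ are i.i.d., with a law that does not depend on $n$. They satisfy $Ez_t=0$, $Ez_t^2=1$, $\nu>0$, and $E|z_t|^\kappa<\infty$ for some $\kappa>4$.
\end{assumption}

\begin{assumption}[Number of lags]
$p=p_n\ge1$, and $p(\log n)^A/n\to0$ for every $A>0$.
\end{assumption}

Assumption 3 covers fixed $p$, every $p\le n^{1-\epsilon}$ with fixed $\epsilon>0$, and $p$ of order $n\exp(-\sqrt{\log n})$. Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\rho$, $\omega_L$, $\omega_U$ and the law of $z_t$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $|\cdot|_r$ for the $\ell_r$ norm of a vector.

The first result describes linear combinations of the regressors. Put $\Phi(s)=EH(sX_t)$. Define $|\cdot|_\Phi$, $N$ and $N_*$ as in Step 2, with $(\Phi,\mu)$ in place of $(\hat\Phi,\hat\mu)$.

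\begin{theorem}[Geometry of the regressors]\label{geo}
Under Assumptions 1 and 2 there are $r\in(1,2)$, $c$ and $C$, not depending on $p$ or $\theta$, such that for all $b\in\mathbb R^{p+1}$,
\begin{equation}
\|b'v_t\|_r\le CN(b)\qquad\text{and}\qquad P\big(|b'v_t|/h_t\ge cN(b)\big)\ge c.
\label{equiv}
\end{equation}
Moreover, for every interval $I$ of at least $p$ dates,
\begin{equation}
\|Q(I)\|_r\le C\log^{3/2}(2|I|),\qquad\text{where }\ Q(I)=\sup_{N(b)\le1}\ave_I|b'v_t|.
\label{op}
\end{equation}
\end{theorem}

Thus the size of $b'v_t$ is determined, up to constants, by the marginal law of $X_t$. For independent variables, descriptions of this kind go back to Bretagnolle and Dacunha-Castelle (1969). The norm $|\cdot|_\Phi$ is equivalent to $\ell_2$ when $EX_t^2$ is bounded, and to $\ell_\alpha$ when $X_t$ has a Pareto tail of index $\alpha\in(1,2)$.

Our main result concerns the $t$-ratios $\tau_k=(\hat\beta_k-\beta_k)/\se_k$.

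\begin{theorem}[Uniform asymptotic distribution]\label{main}
Under Assumptions 1--3, as $n\to\infty$:

\smallskip\noindent(i) With $Z$ standard Gaussian,
\[
\sup_{\theta\in\Theta_p}\ \max_{1\le k\le p}\ \sup_{y\in\mathbb R}\big|P_\theta(\tau_k\le y)-P(Z\le y)\big|\to0.
\]
(ii) For some constant $C$,
\[
\inf_{\theta\in\Theta_p}P_\theta\Big(\max_{1\le k\le p}\se_k\le Cn^{-1/2}\ \text{ and }\ \max_{1\le k\le p}|\tau_k|\le\sqrt{2\log n}\Big)\to1.
\]
(iii) Fix $\kappa'>4$ and $C'<\infty$. Uniformly over those $\theta\in\Theta_p$ for which $E_\theta|x_t|^{\kappa'}\le C'$,
\[
\max_{1\le k\le p}\Big|\frac{n\,\se_k^2}{\nu(J^{-1})_{kk}}-1\Big|\overset{p}{\to}0.
\]
\end{theorem}

By (i), the interval $\hat\beta_k\pm1.96\,\se_k$ has asymptotic coverage $95\%$, uniformly in the loading of interest and in all other loadings. The estimate can be negative, and intersecting the interval with $[0,\infty)$ does not change its coverage. By (ii), the intervals $\hat\beta_k\pm\sqrt{2\log n}\,\se_k$ cover all loadings at once, so they remain valid for lags chosen after seeing the data. By (iii), neither the boundary nor the dimension raises the variance above (\ref{bench}), which for Gaussian innovations is the inverse Fisher information.

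For lag selection, let $S=\{k:\beta_k>0\}$ and $\hat S=\{k:\hat\beta_k>\sqrt{2\log n}\,\se_k\}$. Part (ii) gives at once:

\begin{corollary}\label{sel}
Under Assumptions 1--3 there is a constant $C$ such that
\[
\inf_{\theta\in\Theta_p}P_\theta\Big(\big\{k:\beta_k>C\sqrt{\log n/n}\big\}\subseteq\hat S\subseteq S\Big)\to1.
\]
If every non-zero loading exceeds this threshold, then with probability tending to one $\hat S=S$, and the QMLE on the lags $\hat S$ equals the oracle QMLE. No further restriction on $|S|$ is needed.
\end{corollary}

\begin{remark}
When $p\ge n^\epsilon$, the order of this threshold cannot be improved uniformly. Let $z_t$ be Gaussian and $\omega=\omega_L$, and let $P_k$ be the law of the sample when $\beta_k=\gamma\le\min(\rho,1/2)$ is the only non-zero loading. By the chain rule and convexity, the Kullback--Leibler divergence of $P_k$ from the i.i.d.\ $N(0,\mu)$ law is at most
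\[
\tfrac12(n+p)E\{h_t/\mu-1-\log(h_t/\mu)\}\le Cn\gamma^2.
\]
Here we use $h_t/\mu-1=\gamma(X_{t-k}/\mu-1)\ge-1/2$ and $EX_t^2\le C$. By Fano's inequality, every rule misses the true lag, for some $k$, with probability at least $1-(Cn\gamma^2+\log2)/\log p$. This exceeds $1/2$ for $\gamma=c\sqrt{\log p/n}$ and large $p$.
\end{remark}

\begin{remark}
The results do not cover covariates, an estimated mean, or loadings that sum to one. The block lengths and the powers of $L$ are chosen for the asymptotic argument. They would need calibration in samples of a few thousand observations, and we make no finite-sample claim.
\end{remark}

\appendix
\section{Proofs}

We use four standard inequalities. In them, $D_t$ and $D_{kt}$ are martingale differences with respect to a common filtration.

\begin{itemize}
\item[(B)] Burkholder (Hall and Heyde, 1980, Theorem 2.10): for $1<r<\infty$, the norms $\|\sum D_t\|_r$ and $\|(\sum D_t^2)^{1/2}\|_r$ agree up to factors that depend only on $r$.
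\item[(PZ)] Paley--Zygmund: if $Y\ge0$, $r>1$ and $\|Y\|_r\le C\,EY$, then $P(Y\ge EY/2)\ge(2C)^{-r/(r-1)}$.
\item[(N)] Nemirovski: $E\max_{k\le d}(\sum_tD_{kt})^2\le C\log(2d)\sum_tE\max_{k\le d}D_{kt}^2$. This follows by iterating $|x+y|_q^2\le|x|_q^2+y'\nabla|x|_q^2+(q-1)|y|_q^2$ with $q=2+\log d$; see D\"umbgen, van de Geer, Veraar and Wellner (2010).
\item[(F)] Freedman (1975): if $|D_t|\le B$ and $\langle D\rangle$ is the sum of the conditional variances, then $P(|\sum D_t|\ge y,\ \langle D\rangle\le V)\le2\exp\{-y^2/(2V+2By)\}$.
\end{itemize}

\subsection{Proof of Theorem \ref{geo}:}

The function $H$ is convex and $1$-Lipschitz. It satisfies $H(\lambda y)\le\lambda^2H(y)$ for $\lambda\ge1$, and $H(y)\ge\frac12\min(y^2,|y|)$. Jensen's inequality gives $EH(sh_t)\le\Phi(s)$, and hence
\begin{equation}
EH(s(X_t+h_t))\le4\Phi(s).
\label{sum}
\end{equation}
Define $s_0>0$ by $\Phi(s_0)=1$. Since $\Phi(s)\ge H(s\mu)$, we have $s_0\mu\le3/2$, and $\Phi(s)\ge cs^2$ on $[0,s_0]$. Also $\Phi(s)\le\mu|s|$. For sequences $\alpha=(\alpha_j)_{j\ge1}$ it follows that
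\begin{equation}
c|\alpha|_2\le|\alpha|_\Phi\le\mu|\alpha|_1.
\label{l2l1}
\end{equation}

Let $u_t=X_t-h_t=h_t(\xi_t-1)$, and let $\chi_i\ge0$ be the coefficients of the power series $(1-\sum_j\beta_jy^j)^{-1}$. Then
\begin{equation}
X_t-\mu=\sum\nolimits_{i\ge0}\chi_iu_{t-i},\qquad |\chi|_1\le(1-\rho)^{-1}.
\label{ma}
\end{equation}
The norm $|\cdot|_\Phi$ is invariant under shifts, so convolution satisfies $|\alpha*\chi|_\Phi\le|\chi|_1|\alpha|_\Phi$.

\medskip\noindent\emph{(a) Regularity of $\Phi$.} Because the loadings are non-negative,
\[
h_t=\Big(1-\sum\nolimits_j\beta_j\Big)\mu+\sum\nolimits_j\beta_jX_{t-j}
\]
is a convex combination. Therefore $EH(sh_t)\le s^2\mu^2/2+\rho\Phi(s)$. For $y\ge0$ we also have
\[
EH(y\xi_t)-H(y)\le\tfrac12\min(\nu y^2,1),
\]
since $H'$ is $1$-Lipschitz and $y-1/2\le H(y)\le y$. Taking $y=sh_t$ and combining the two bounds,
\[
(1-\rho)\Phi(s)\le s^2\mu^2/2+C\,E\min(s^2h_t^2,1).
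\]
For $s\le s_0$ the last term absorbs the first, because $h_t\ge(1-\rho)\mu$ and $s\mu\le3/2$. Thus
\begin{equation}
\Phi(s)\le C\,E\min(s^2h_t^2,1),\qquad 0\le s\le s_0.
\label{trunc}
\end{equation}
Now $yH'(y)-H(y)=\frac12\min(y^2,1)$ and $P(\xi_t\ge1)>0$. So on $[0,s_0]$,
\[
s\Phi'(s)-\Phi(s)=\tfrac12E\min(s^2X_t^2,1)\ge c\,\Phi(s).
\]
Integrating, there is $r_0\in(1,2)$, free of $p$ and $\theta$, such that
\begin{equation}
\Phi(s/\lambda)\le\lambda^{-r_0}\Phi(s)\qquad\text{for }\lambda\ge1,\ 0\le s\le s_0.
\label{reg}
\end{equation}

\medskip\noindent\emph{(b) A moment inequality.} Let $F=\sum_{j\ge1}f_j(X_{-j},h_{-j})$, where $f_j(0,0)=0$, $f_j$ is $\alpha_j$-Lipschitz in each argument, and $|\alpha|_1<\infty$. We claim that
\begin{equation}
\|F-EF\|_r\le C_r|\alpha|_\Phi\qquad\text{for every }1<r<r_0.
\label{mom}
\end{equation}
Write $F-EF=\sum_{i\ge1}D_i$, with $D_i=E(F|\mathcal F_{-i})-E(F|\mathcal F_{-i-1})$. Then $D_i=E(F-F^{(i)}|\mathcal F_{-i})$, where $F^{(i)}$ is computed with $\xi_{-i}$ replaced by an independent copy. By (\ref{model}), for $j\le i$ the resulting absolute changes in $X_{-j}$ and in $h_{-j}$ have conditional means at most $\chi_{i-j}(X_{-i}+h_{-i})$. Hence $|D_i|\le2\tilde\alpha_i(X_{-i}+h_{-i})$, where $\tilde\alpha=\alpha*\chi$ and $|\tilde\alpha|_\Phi\le C|\alpha|_\Phi$.

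By scaling, take $|\tilde\alpha|_\Phi=1$, so that $\tilde\alpha_i\le s_0$. Put $Y^2=\sum_i\tilde\alpha_i^2(X_{-i}+h_{-i})^2$. For $\lambda\ge1$, Markov's inequality, (\ref{sum}) and (\ref{reg}) give
\[
P(Y>\lambda)\le\sum_iE\min\{\tilde\alpha_i^2(X_{-i}+h_{-i})^2/\lambda^2,\,1\}\le8\sum_i\Phi(\tilde\alpha_i/\lambda)\le8\lambda^{-r_0}.
\]
So $\|Y\|_r\le C_r$, and (B) proves (\ref{mom}). From now on fix $1<r<r'<r_0$.

\medskip\noindent\emph{(c) Proof of (\ref{equiv}).} We have $Eb'v_0=b_0+\mu\sum_{j\ge1}b_j$, so (\ref{mom}) yields $\|b'v_0\|_{r'}\le CN(b)$. This proves the upper bound.

For the lower bound, (\ref{ma}) gives $b'v_0-Eb'v_0=\sum_{i\ge1}\psi_iu_{-i}$, with $\psi=(b_j)_{j\ge1}*\chi$. Since $(b_j)_{j\ge1}=\psi-\beta*\psi$, we have $|b|_\Phi\le2|\psi|_\Phi$. Suppose $|\psi|_\Phi=1$, and let $F=\sum_i\min(\psi_i^2u_{-i}^2,1)$. By $\nu>0$ and (\ref{trunc}),
\[
EF\ge c\sum_iE\min(\psi_i^2h_0^2,1)\ge c\sum_i\Phi(\psi_i)=c.
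\]
By (\ref{mom}) with $\alpha_i=2|\psi_i|$, we have $\|F-EF\|_r\le C$. So (PZ) gives $P(F\ge c)\ge c$. As $\sum_i\psi_i^2u_{-i}^2\ge F$, (B) gives $\|\sum_i\psi_iu_{-i}\|_r\ge c$. By homogeneity, for every $b$,
\[
\|b'v_0\|_r\ge\max\big\{|Eb'v_0|,\ \tfrac12\|b'v_0-Eb'v_0\|_r\big\}\ge cN(b).
\]
Applying (PZ) to $|b'v_0|^r$, with exponent $r'/r$, shows that $P(|b'v_0|\ge cN(b))\ge c$. Finally, $P(h_0>C)\le\mu/C$ is less than half this probability when $C$ is large. This proves (\ref{equiv}).

\medskip\noindent\emph{(d) Proof of (\ref{op}).} By (\ref{ma}), stationarity and the triangle inequality, it suffices to bound the $L^r$ norm of
\[
\sup_{|b|_\Phi\le1}\ave_I\Big|\sum\nolimits_{j=1}^pb_ju_{t-j}\Big|.
\]
The dates $t-j$ range over an interval $I'$ with $|I'|\le2|I|$. Sort the entries of $b$ into the levels $s/2<|b_j|\le s$, where $s=2^{-i}s_0$ and $0\le i\le\lceil\log_2p\rceil$. The remaining entries have $\ell_1$ norm at most $s_0$. They contribute at most $s_0|I|^{-1}\sum_{I'}|u_t|$, which has $L^r$ norm at most $C$.

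Level $s$ holds at most $k_s=\min\{p,\lfloor4/\Phi(s)\rfloor\}$ entries. Write this part of $b$ as $s\alpha$, so that $|\alpha|_1\le k_s$ and $|\alpha|_2^2\le k_s$. Split $su_t=u_t'+u_t''$, where $u_t'=su_t\mathbb I(sh_t\le1)$.

The $u_t'$ are martingale differences with $E(u_t')^2\le2\nu\Phi(s)$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\ave_I\Big|\sum_j\alpha_ju_{t-j}'\Big|\le\Big(\frac{k_s}{|I|}\Big)^{1/2}\sup_{y\in[0,2\pi]}\Big|\sum_{t\in I'}u_t'e^{\mathrm ity}\Big|.
\]
By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over a fixed grid of $C|I|$ points. So by (N) the right side has squared $L^2$ norm at most $Ck_s\Phi(s)\log(2|I|)\le C\log(2|I|)$.

For the other part, $|u_t''|\le2H(s(X_t+h_t))$, and therefore
\[
\ave_I\Big|\sum_j\alpha_ju_{t-j}''\Big|\le\frac{2k_s}{|I|}\sum_{t\in I'}H(s(X_t+h_t)).
\]
Cut $I'$ into at most $3|I|/k_s$ runs of at most $k_s$ dates. Since $k_s\Phi(s)\le4$, a vector with $k_s$ entries equal to $s$ has $|\cdot|_\Phi$ norm at most $4$. By (\ref{sum}) and (\ref{mom}), the sum over each run has $L^r$ norm at most $C$. The same then holds for the whole right side.

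Neither bound depends on $\alpha$. Summing over the levels proves (\ref{op}). \hfill$\square$

\subsection{Proof of Theorem \ref{main}:}

It suffices to argue along arbitrary sequences $\theta_n\in\Theta_{p_n}$ and $k_n\le p_n$, with $n$ large. Call a sequence $Y_n$ \emph{negligible} if $L^AY_n\overset{p}{\to}0$ for every $A$. By Assumption 3, any sequence with $E|Y_n|\le L^C(p/n)^c$ is negligible. Assumption 3 also gives $n_0/n\to1$, $n_i\ge cn/L^2$, $K_i\ge(n/p)^{1/3}$ and $m-pL^2\ge p$.

We use Lemmas 1--4 below. Lemma 3 supplies non-random numbers $V_k$ with $L^{-C}\le V_k\le C$. Lemma 4 and (\ref{next}) supply a negligible $\varepsilon$ such that $\hat N_*(R_i)\le\varepsilon^i$ for all $k$ and all $i\ge1$.

\medskip\noindent\emph{Bias.} By (\ref{l2l1}), $N(\theta)\le C$. By Lemma 2, with probability tending to one, for all $k$,
\begin{equation}
|R'\theta|\le C\varepsilon^{L+1}\le C/n.
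\label{bias}
\end{equation}

\noindent\emph{Variance.} When $\varepsilon\le1$, stages $1,\dots,L$ contribute at most $CL^5\varepsilon^2/n$ to $\sum_tw_{kt}^2$. Together with the second statement of Lemma 4, this shows that
\begin{equation}
\max_k\Big|\frac{n_0}{V_k}\sum_tw_{kt}^2-1\Big|\quad\text{is negligible.}
\label{var}
\end{equation}
Next, $X_t/\hat h_t-1=(\xi_t-1)+(q_t-1)\xi_t$. The mean square of the last term is negligible by Lemma 1. The Marcinkiewicz--Zygmund law gives $n^{-1}\sum_t(\xi_t-1)^2-\nu=O_p(n^{-c})$. So $\hat\nu-\nu$ is negligible, and so is $\max_k|n_0\se_k^2/(\nu V_k)-1|$. This proves the bound on $\se_k$ in (ii).

\medskip\noindent\emph{Martingale term.} Set $w_{kt}$ to zero in any stage with $\lambda_i>1$. This preserves predictability and, with probability tending to one, changes nothing. Now $|w_{kt}|\le CL^3/n$ always.

Let $\eta_t$ be $\xi_t\mathbb I(\xi_t\le n^{1/4})$ minus its mean. By Assumption 2, $E(\xi_t-1-\eta_t)^2\le Cn^{-c}$. By (N) and Lemma 1,
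\[
nE\max_k\Big(\sum_tw_{kt}\{q_t(\xi_t-1)-\eta_t\}\Big)^2\le CL^7\big(L^3p/n+n^{-c}\big).
\]
Combine this with (\ref{ident}), (\ref{bias}) and $V_k\ge L^{-C}$ to obtain
\[
\tau_k=(1+o_k)M_k+o_k',\qquad M_k=\Big(\frac{n_0}{\nu V_k}\Big)^{1/2}\sum_tw_{kt}\eta_t,
\]
where $\max_k(|o_k|+|o_k'|)$ is negligible.

The martingale $M_k$ has increments bounded by $L^Cn^{-1/4}$. By (\ref{var}), the sum of its conditional variances differs from one by a negligible amount, uniformly in $k$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with a constant limiting variance) gives $M_{k_n}\overset{d}{\to}N(0,1)$. This proves (i).

Applying (F) with $V=1+L^{-2}$ and $y=\sqrt{2\log n}-L^{-1}$ gives
\[
P\big(\max_k|M_k|\ge y\big)\le Cp/n+o(1)\to0,
\]
which completes (ii).

\medskip\noindent\emph{Efficiency.} Here constants may also depend on $\kappa'$ and $C'$. The matrix $J$ is finite, and it is non-singular by (\ref{equiv}). Let $b^*$ and $g_t^*$ be as in Lemma 3, for $a=e_k$. By (\ref{ma}), (B), Minkowski's inequality and (\ref{l2l1}),
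\[
\|b^{*\prime}v_t\|_{\kappa'/2}\le|Eb^{*\prime}v_t|+C|(b_j^*)_{j\ge1}|_2\le CN(b^*)\le C.
\]
As $\kappa'/2>2$, it follows that $E(g_t^*-b^{*\prime}v_t/h_t)^2\le CL^{2-\kappa'/2}$.

By (\ref{foc}), the $L^2$ projection of $g_t^*$ on the span of $v_t/h_t$ is $e_k'J^{-1}v_t/h_t$. Its second moment is $(J^{-1})_{kk}$. Since $b^{*\prime}v_t/h_t$ lies in that span,
\[
0\le V_k-(J^{-1})_{kk}\le CL^{2-\kappa'/2}\to0.
\]
Finally $(J^{-1})_{kk}\ge1/J_{kk}\ge c$, and (iii) follows. \hfill$\square$

\medskip
The four lemmas hold under Assumptions 1--3, for $n$ large.

\begin{lemma}[Volatility weights]
$E\sum_{t=1}^n(q_t-1)^2\le CpL^3$.
\end{lemma}

\emph{Proof of Lemma 1:} We adapt the argument of Lai and Wei (1982). Put
\[
d_t=\frac{v_t'A_{t-1}^{-1}v_t}{\hat h_t^2}\le L^{-2},\qquad
\delta_t=\frac{(\theta-\tilde\theta_{t-1})'v_t}{\hat h_t},\qquad
U_t=(\theta-\tilde\theta_t)'A_t(\theta-\tilde\theta_t).
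\]
The ridge criterion $|\vartheta|_2^2+\sum_{s\le t}(X_s-\vartheta'v_s)^2/\hat h_s^2$, evaluated at $\vartheta=\theta$, exceeds its minimum by $U_t$. At date $t$ the minimum increases by the squared weighted prediction error divided by $1+d_t$. Hence
\[
U_t-U_{t-1}=q_t^2(\xi_t-1)^2-\frac{\{\delta_t+q_t(\xi_t-1)\}^2}{1+d_t}.
\]
Since $\hat h_t\ge\tilde\theta_{t-1}'v_t$, we have $0<q_t\le1+\delta_t$, so $q_t^2\le2+2\delta_t^2$. When $L^2\ge4\nu$,
\[
E(U_t|\mathcal F_{t-1})-U_{t-1}=\frac{\nu q_t^2d_t-\delta_t^2}{1+d_t}\le2\nu d_t-\delta_t^2/4.
\]
As $U_t\ge0$, summing gives $E\sum_t\delta_t^2\le4|\theta|_2^2+8\nu E\sum_td_t$. Since $\det A_t=(1+d_t)\det A_{t-1}$,
\[
\sum_td_t\le2\log\det A_n\le4(p+1)\log\Big(1+L\sum_t|v_t|_1\Big).
\]
By Jensen's inequality this has expectation at most $CpL$.

It remains to check that $(q_t-1)^2\le\delta_t^2+L^2d_t$. If $\hat h_t=\tilde\theta_{t-1}'v_t$, then $q_t-1=\delta_t$. If $\hat h_t=L^{-1}$, then $q_t\ge L\omega_L\ge1$, so $0\le q_t-1\le\delta_t$. In the remaining case $L^2d_t=1$ and $-1\le q_t-1\le\delta_t$. \hfill$\square$

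\begin{lemma}[Estimated norm]
For a suitable $C$, the $\mathcal F_m$-measurable event $\mathcal E=\{C^{-1}N\le\hat N\le CN\}$ has probability tending to one.
\end{lemma}

\emph{Proof of Lemma 2:} Define $s_p>0$ by $\Phi(s_p)=1/(2p)$. For $s_p\le s\le s_0$, (\ref{reg}) shows that a vector with $m$ entries equal to $s$ has $|\cdot|_\Phi$ norm at most $(m\Phi(s))^{1/r_0}$. By (\ref{mom}),
\[
E\big|\hat\Phi(s)/\Phi(s)-1\big|\le C(m\Phi(s))^{1/r_0-1},\qquad
ps_pE|\hat\mu-\mu|\le C(m/p)^{1/r_0-1}.
\]
Since $\Phi(2^is_p)\ge2^i/(2p)$, the sum of the first bound over the points $s=2^is_p\le s_0$ tends to zero. So, with probability tending to one, $2ps_p|\hat\mu-\mu|\le1$ and $\hat\Phi/\Phi\in[1/2,2]$ at all these points. Then $\hat\Phi/\Phi\in[1/8,8]$ on $[s_p,s_0]$, because $H(2y)\le4H(y)$.

On this event let $|b|_\Phi=1$. The entries with $|b_j|<s_p$ contribute at most $1/2$ to $\sum_{j\ge1}\Phi(b_j)=1$, and at most $1$ to $\sum_{j\ge1}\hat\Phi(b_j)$. So the latter sum lies in $[1/16,9]$, and by convexity so does $|b|_{\hat\Phi}$. Jensen's inequality gives $\sum_{j\ge1}|b_j|\le2ps_p$, whence $|(\hat\mu-\mu)\sum_{j\ge1}b_j|\le1$. The claim follows by homogeneity. \hfill$\square$

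\begin{lemma}[Population instrument]
Fix $C_0$. For each $a$ with $N_*(a)\le C_0$ there is a vector $b^*$, measurable in $a$, such that $N(b^*)\le C$ and $g_t^*=[b^{*\prime}v_t/h_t]$ satisfies
\begin{equation}
E(g_t^*v_t/h_t)=a.
\label{foc}
\end{equation}
Here $C$ may depend on $C_0$. For $a=e_k$, the number $V_k=E(g_t^*)^2$ satisfies $L^{-C}\le V_k\le C$.
\end{lemma}

\emph{Proof of Lemma 3:} The function $\Gamma(b)=L^2EH(b'v_t/(Lh_t))-a'b$ is convex and differentiable, and $\Gamma(0)=0$. If $N(b)=C_1$ and $n$ is large, (\ref{equiv}) gives $\Gamma(b)\ge cC_1^2-C_0C_1$. This is positive for a large enough constant $C_1$. So $\Gamma$ has minimizers, all with $N(b)<C_1$. Let $b^*$ be the one of least Euclidean norm. Its first-order condition is (\ref{foc}).

For $a=e_k$ we have $N_*(a)\le s_0\le C$, and $V_k\le E(g_t^*b^{*\prime}v_t/h_t)=e_k'b^*\le C$. With $\bar r=r/(r-1)>2$, H\"older's inequality gives
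\[
1=E(g_t^*X_{t-k}/h_t)\le C\|g_t^*\|_{\bar r}\le C(L^{\bar r-2}V_k)^{1/\bar r},
\]
which is the lower bound. \hfill$\square$

\begin{lemma}[Balancing]
Let $\varepsilon$ be the maximum of $\hat N_*(\bar G)$ over all lags $k$ and all stages. Then $\varepsilon$ is negligible, and so is $\max_k|\ave_{T_0}g_t^2-V_k|$.
\end{lemma}

\emph{Proof of Lemma 4:} We work on $\mathcal E$. It is determined before stage $0$, so all variables below may be multiplied by its indicator. Fix a stage $i$. For every $k$, the target $a$ is known when the stage starts and satisfies $N_*(a)\le C$. Let $b^*$ and $g_t^*$ be given by Lemma 3, and put $\Delta_l=b_l-b^*$. Then $N(\Delta_l)\le CL$.

\medskip\noindent\emph{(a) The regret bound.} Let $\hat N(b)\le L$. Then $\sum_{j\ge1}\hat\Phi(b_j)\le L^2$, and so $|b_jX_t|\le mL^2+1$ for $j\ge1$ and $t\in I_0$. Since $\varphi(y)\le CH(y)\log(e+|y|)$, we get $0\le\Psi(b)\le CL^3$.

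Next, $\varphi''(x)=(1+x^2)^{-1/2}$. For all real $x,y$ and $A\ge1$,
\[
H(y)\le Ay^2\varphi''(x)+H(x)/A.
\]
For $|x|\le1$ this follows from $H(y)\le y^2/2$. For $|x|>1$ it follows from $H(y)\le|y|\le Ay^2/(2|x|)+|x|/(2A)$.

Let $\hat N(\gamma)=1$. If $|\gamma|_{\hat\Phi}=1$, use this inequality with $x=b_jX_t$, $y=\gamma_jX_t$ and $A=2L^2$, then sum over $j$ and average over $I_0$. The result is $\gamma'\nabla^2\Psi(b)\gamma\ge1/(4L^2)$. Otherwise the quadratic term of $\Psi$ gives the same bound. So $\Psi$ is strongly convex with respect to $\hat N$, with modulus $1/(4L^2)$, on $\{\hat N\le L\}$.

Define $b_{K_i+1}$ by (\ref{da}) as well. Strong convexity and $0<r-1<1$ give
\[
\hat N(b_{l+1}-b_l)\le\min\{2L,\ 4L^2K_i^{-1/2}\hat N_*(G_l)\}\le4L^2\{K_i^{-1/2}\hat N_*(G_l)\}^{r-1}.
\]
Induction on (\ref{da}) gives $\sum_lG_l'(b-b_{l+1})\le K_i^{1/2}\Psi(b)$ whenever $\hat N(b)\le L$; see Shalev-Shwartz (2012, Lemma 2.3). Also $\hat N_*(G_l)\le CL^2(1+Q(I_l))$, because $|g_t|/\hat h_t\le L^2$. Hence, whenever $\hat N(b)\le L$,
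\[
K_i^{-1}\sum_lG_l'(b-b_l)\le B_i:=L^CK_i^{-(r-1)/2}\cdot K_i^{-1}\sum_l(1+Q(I_l))^r.
\]
The variable $B_i$ does not depend on $k$, and $EB_i\le L^C(p/n)^c$ by (\ref{op}). Since $\hat N(b^*)\le C\le L-1$, we may take $b=b^*+\gamma$ and maximize over $\hat N(\gamma)\le1$. This yields
\begin{equation}
\hat N_*(\bar G)\le B_i+K_i^{-1}\sum_lG_l'\Delta_l.
\label{regret}
\end{equation}

\medskip\noindent\emph{(b) Removing the estimated volatility.} Put $\bar g_t=[b^{*\prime}v_t/\hat h_t]$. Since $([x]-[y])(x-y)\ge([x]-[y])^2$,
\[
G_l'\Delta_l\le a'\Delta_l-\ave_{I_l}\big(\bar g_t\Delta_l'v_t/\hat h_t\big)-\ave_{I_l}(g_t-\bar g_t)^2.
\]
For $q>0$ we have $|[qy]-[y]|\le L|q-1|$. With $\hat h_t\ge L^{-1}$ and $h_t\ge\omega_L$, this gives
\begin{equation}
|\bar g_t-g_t^*|\le L|q_t-1|,\qquad |\bar g_t/\hat h_t-g_t^*/h_t|\le L^3\min(1,|q_t-1|).
\label{gbar}
\end{equation}
Let $M=(n/p)^{1/4}$, and note that $\min(1,|q-1|)\,|y|\le M|q-1|+(|y|-M)^+$. Then (\ref{regret}) gives
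\begin{equation}
\hat N_*(\bar G)+\ave_{T_i}(g_t-\bar g_t)^2\le B_i+L^3M\ave_{T_i}|q_t-1|+K_i^{-1}\sum_l\zeta_l,
\label{key}
\end{equation}
where
\[
\zeta_l=a'\Delta_l-\ave_{I_l}\big(g_t^*\Delta_l'v_t/h_t\big)+L^3\ave_{I_l}\big(|\Delta_l'v_t|-M\big)^+.
\]
The second term on the right of (\ref{key}) does not depend on $k$. By Lemma 1 its expectation is at most $L^C(p/n)^{1/4}$.

\medskip\noindent\emph{(c) Coupling.} For a block that starts at date $t_0+1$, let $\tilde X_t$ be the stationary solution driven by the actual innovations after $t_0$, and by fresh independent copies up to $t_0$. It is independent of $\mathcal F_{t_0}$. Induction in (\ref{model}) gives $E|X_t-\tilde X_t|\le2\mu\rho^{(t-t_0)/p}$. So at the active dates of the block,
\[
E|v_t-\tilde v_t|_1\le Cp\rho^{L^2-1},
\]
which is smaller than every power of $1/n$.

Define $\tilde\zeta_l$ as $\zeta_l$, with $\tilde v_t$ and $\theta'\tilde v_t$ in place of $v_t$ and $h_t$, and with $a$, $b^*$ and $\Delta_l$ unchanged. With probability tending to one, $|v_t|_1$ and $|\tilde v_t|_1$ are at most $n^3$ at all active dates. On that range the summands of $\zeta_l$ are $n^C$-Lipschitz in $v_t$, since $\theta'v_t\ge\omega_L$ and $|b|_\infty\le CpN(b)$ for all $b$. Hence, with probability tending to one, $|\zeta_l-\tilde\zeta_l|\le1/n$ for all lags, stages and blocks.

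\medskip\noindent\emph{(d) Averaging over blocks.} Let $\mathcal G_{l-1}$ be generated by all innovations before block $l$ and by the copies used for earlier blocks. The vectors $a$, $b^*$ and $\Delta_l$ are $\mathcal G_{l-1}$-measurable, while the coupled process of block $l$ is independent of $\mathcal G_{l-1}$. By (\ref{foc}) and (\ref{equiv}),
\[
0\le E(\tilde\zeta_l|\mathcal G_{l-1})\le CL^3N(\Delta_l)^rM^{1-r}\le L^C(p/n)^c.
\]
Moreover, $|\tilde\zeta_l|\le W_l:=CL^4(1+\tilde Q(I_l))$, where $\tilde Q$ is $Q$ for the coupled process. The variable $W_l$ does not depend on $k$, and $\|W_l\|_r\le L^C$ by (\ref{op}).

Split $\tilde\zeta_l$ according to whether $W_l\le K_i^{1/4}$, and centre both parts conditionally. Apply (N) to the bounded part. For the other part use $EW_l\mathbb I(W_l>K_i^{1/4})\le L^CK_i^{-(r-1)/4}$. This gives
\begin{equation}
E\max_k\Big|K_i^{-1}\sum_l\{\tilde\zeta_l-E(\tilde\zeta_l|\mathcal G_{l-1})\}\Big|\le L^C\big(K_i^{-1/4}+K_i^{-(r-1)/4}\big)\le L^C(p/n)^c.
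\label{lln}
\end{equation}
All these expectation bounds are the same for each of the $L+1$ stages. So the maximum of the left side of (\ref{key}), over lags and stages, is negligible. This proves the first statement.

In stage $0$ the vector $b^*$ is non-random. Apply the coupling in (c) and the argument for (\ref{lln}) to the variables $\ave_{I_l}(g_t^*)^2-V_k$. They are bounded by $L^2$, and their coupled versions have conditional mean zero. It follows that $\max_k|\ave_{T_0}(g_t^*)^2-V_k|$ is negligible. By (\ref{gbar}),
\[
|g_t^2-(g_t^*)^2|\le2L\big(|g_t-\bar g_t|+L|q_t-1|\big).
\]
The average of the right side over $T_0$ is negligible, uniformly in $k$, by (\ref{key}) and Lemma 1. This proves the second statement. \hfill$\square$

\section*{References}

\begin{description}
\item \textsc{Andrews, D.W.K.} (1999): ``Estimation when a Parameter is on a Boundary'', \emph{Econometrica}, 67, 1341--1383.

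\item \textsc{Berk, K.N.} (1974): ``Consistent Autoregressive Spectral Estimates'', \emph{Annals of Statistics}, 2, 489--502.

\item \textsc{Bose, A. and K. Mukherjee} (2003): ``Estimating the ARCH Parameters by Solving Linear Equations'', \emph{Journal of Time Series Analysis}, 24, 127--136.

\item \textsc{Bretagnolle, J. and D. Dacunha-Castelle} (1969): ``Application de l'\'etude de certaines formes lin\'eaires al\'eatoires au plongement d'espaces de Banach dans des espaces $L^p$'', \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 2, 437--480.

\item \textsc{Cavaliere, G., H.B. Nielsen, R.S. Pedersen and A. Rahbek} (2022): ``Bootstrap Inference on the Boundary of the Parameter Space, with Application to Conditional Volatility Models'', \emph{Journal of Econometrics}, 227, 241--263.

\item \textsc{Deshpande, Y., A. Javanmard and M. Mehrabi} (2023): ``Online Debiasing for Adaptively Collected High-Dimensional Data with Applications to Time Series Analysis'', \emph{Journal of the American Statistical Association}, 118, 1126--1139.

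\item \textsc{Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy} (2018): ``Accurate Inference for Adaptive Linear Models'', \emph{Proceedings of the 35th International Conference on Machine Learning}.

\item \textsc{D\"umbgen, L., S.A. van de Geer, M.C. Veraar and J.A. Wellner} (2010): ``Nemirovski's Inequalities Revisited'', \emph{American Mathematical Monthly}, 117, 138--160.

\item \textsc{Freedman, D.A.} (1975): ``On Tail Probabilities for Martingales'', \emph{Annals of Probability}, 3, 100--118.

\item \textsc{Fry, J.} (2026): ``Uniformly Valid Inference Under Interactive and High-Dimensional Constraints'', \emph{arXiv:2608.22002}.

\item \textsc{Ghai, U., E. Hazan and Y. Singer} (2020): ``Exponentiated Gradient Meets Gradient Descent'', \emph{Proceedings of the 31st International Conference on Algorithmic Learning Theory}.

\item \textsc{Giraitis, L., P. Kokoszka and R. Leipus} (2000): ``Stationary ARCH Models: Dependence Structure and Central Limit Theorem'', \emph{Econometric Theory}, 16, 3--22.

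\item \textsc{Hall, P. and C.C. Heyde} (1980): \emph{Martingale Limit Theory and Its Application}. New York: Academic Press.

\item \textsc{Jiang, F., D. Li and K. Zhu} (2020): ``Non-standard Inference for Augmented Double Autoregressive Models with Null Volatility Coefficients'', \emph{Journal of Econometrics}, 215, 165--183.

\item \textsc{Ketz, P.} (2018): ``Subvector Inference when the True Parameter Vector May Be Near or at the Boundary'', \emph{Journal of Econometrics}, 207, 285--306.

\item \textsc{Lai, T.L. and C.Z. Wei} (1982): ``Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems'', \emph{Annals of Statistics}, 10, 154--166.

\item \textsc{Leeb, H. and B.M. P\"otscher} (2008): ``Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator'', \emph{Journal of Econometrics}, 142, 201--211.

\item \textsc{Nesterov, Y.} (2009): ``Primal-Dual Subgradient Methods for Convex Problems'', \emph{Mathematical Programming}, 120, 221--259.

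\item \textsc{Nielsen, H.B. and A. Rahbek} (2023): ``Penalized Quasi-likelihood Estimation and Model Selection in Time Series Models with Parameters on the Boundary'', \emph{arXiv:2302.02867}.

\item \textsc{Poignard, B.} (2018): ``Sparse Multivariate ARCH Models: Finite Sample Properties'', \emph{arXiv:1808.05352}.

\item \textsc{Shalev-Shwartz, S.} (2012): ``Online Learning and Online Convex Optimization'', \emph{Foundations and Trends in Machine Learning}, 4, 107--194.

\item \textsc{Zhou, D. and Q. Gu} (2022): ``Computationally Efficient Horizon-Free Reinforcement Learning for Linear Mixture MDPs'', \emph{Advances in Neural Information Processing Systems}, 35.

\item \textsc{Ziel, F.} (2016): ``Iteratively Reweighted Adaptive Lasso for Conditional Heteroscedastic Time Series with Applications to AR-ARCH Type Processes'', \emph{Computational Statistics and Data Analysis}, 100, 773--793.
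\end{description}

\end{document}
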